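# A Convergence Dichotomy for Learning Action Schemas with Hidden Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when exact learning of action schemas needs only traces of computably bounded length. We study the deterministic, quantifier-free language SL₀ of Shahaf and Amir. Each predicate is either always observed or never observed, and the hidden initial state is unknown. We classify all cases by the arity of actions and the numbers of hidden global, static and changing predicates.

In three cases, every refutable model is refuted by a trace of at most doubly exponential length. In all others there is no computable bound, equivalence of models is undecidable, and no learner always stops with a correct model. For example, with ternary actions, one hidden bit per object causes this, even if the bit never changes and everything else is observed. With binary actions, one such bit is harmless and two are not. For STRIPS with negative literals, we prove an exponential bound when traces contain only successful actions, and show that no computable bound exists when they also contain visible failures.

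## 1 Introduction

An agent that learns a model of its world needs to know when it has seen enough. Relational models seem to make this easy. The number of action schemas does not grow with the number of objects, so one expects short experiments in small worlds to settle them.

Shahaf and Amir (2006) gave an algorithm, DAG-SLAFS, that maintains exactly the models consistent with a partially observed trace. It takes time $O(t\cdot p^{k+1})$ for $t$ steps, $p$ predicates and preconditions of length $k$, when arities are fixed. In their experiments most learnable schemas were found within 200 steps. They asked for an analysis of convergence, and how observability and the schema language affect learning.

In this paper we answer these questions for the basic language SL₀, when each predicate is either observed or hidden. We measure convergence by the shortest trace that eliminates a wrong model. This is the best case for the learner, since the objects, the initial state and the actions may all be chosen in its favor.

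We show that this length is at most doubly exponential in three cases:

1. Only global (nullary) predicates are hidden.
2. Actions are unary and no global predicate is hidden.
3. Actions are binary and the only hidden predicate is a static one.

In every other case it has no computable bound. The negative result holds even when action arity, predicate arity and precondition length are all 1, where DAG-SLAFS takes time $O(tp^2)$. Thus tractable updating cannot be strengthened to a computable guarantee of convergence, by this or any other exact learner.

**Related Work** Amir and Chang (2008) bound the cost of updating transition belief states. Bolander *et al.* (2021) learn partially observable domains exactly, up to observational limits, but their domains are propositional. Closest to us is the work of Gösgens *et al.* (2025; 2026) on lifted STRIPS. The later paper uses our division into observed and hidden predicates. Both prove, under suitable assumptions, that some set of traces identifies a domain. The earlier one remarks that recognizing such a set may be undecidable. Their traces and their notion of equivalence differ from ours.

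Language equivalence is undecidable for Petri nets (Jančar 1995) and for nondeterministic register automata (Neven *et al.* 2004). Those results use a designated initial configuration and nondeterministic transitions. Our models are deterministic, may start in any state, and in the lower bounds for SL₀ store no object names. If no fluent ever changes and hidden predicates are unary, comparing two models is a containment problem for constraint satisfaction, which is decidable (Feder and Vardi 1998).

Our upper bound uses implication graphs (Aspvall *et al.* 1979) and crossing sequences (Hennie 1965). Our lower bound reduces from periodic tiling. It checks a structure by a polynomial identity, an idea familiar from memory checking (Blum *et al.* 1994).

Section 2 states the dichotomy, and Sections 3 and 4 prove its two halves. Section 5 draws consequences for learners and treats STRIPS.

## 2 A Convergence Problem

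Consider a world of plugs, each with a hidden polarity $H(x)$. In the true model, *Connect*$(x,y)$ does nothing visible. A rival model says that it sets off an alarm when $H(x)=H(y)$. A sequence of silent connections refutes the rival exactly when the graph that it draws is not bipartite. If observed flags limit how each plug may be used, the shortest refutation depends on which graphs can be drawn.

We now make this precise.

**Definition 2.1 (Signatures and profiles)** *A **signature** is a finite set of predicates and action names, with arities. Each predicate is **observed** or **hidden**. Each hidden predicate of positive arity is **static** or **changing**. The signature has **profile** $(r,n_0,n_s,n_c)$, with $r\ge1$, if its actions have arity at most $r$ and it has $n_0$ hidden nullary, $n_s$ static and $n_c$ changing hidden predicates. Its **size** $m$ is the larger of the number of action names and the number of fluents over $r$ objects.*

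A profile does not limit the number of observed predicates or of action names.

**Definition 2.2 (Models)** *A **model** is a set of SL₀ schemas* **causes**$(a(\bar x),F,G)$. *Here $F$ is a literal and $G$ is a conjunction of literals, both over $\bar x$. No effect $F$ uses a static hidden predicate.*

When a ground action is performed, all its schemas with true preconditions fire together, and other fluents keep their values. The action is impossible if two fired effects contradict each other.

**Definition 2.3 (Refutation)** *A **trace** of length $t$ is a sequence $o_0,\alpha_1,o_1,\dots,\alpha_t,o_t$ over a finite set of objects. Each $\alpha_i$ is a ground action, and each $o_i$ gives the values of all observed fluents. A model **admits** the trace if it produces it from some initial state. Two models are **equivalent** if they admit the same traces. If some trace is admitted by $M$ and not by $M'$, we say that it **refutes** $M'$, and we write $\mathrm{sep}(M,M')$ for the least length of such a trace.*

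By Theorem 4.1 of Shahaf and Amir, DAG-SLAFS started from $o_0$ retains exactly the models that admit the trace. So if the true model is $M$, the wrong model $M'$ survives every trace shorter than $\mathrm{sep}(M,M')$. Objects that no action mentions are irrelevant, so a trace of length $t$ needs at most $rt$ objects.

**Definition 2.4** *A profile is **tame** if one of the following holds.*

- *(T1) $n_s=n_c=0$.*
- *(T2) $r=1$ and $n_0=0$.*
- *(T3) $r=2$, $n_0=n_c=0$ and $n_s=1$.*

**Theorem 2.5 (Dichotomy)** *Fix a profile.*

1. *If it is tame, then $\mathrm{sep}(M,M')\le 2^{2^{O(m)}}$ whenever $\mathrm{sep}(M,M')$ is defined. Predicates may have any arity, and preconditions any length.*
2. *Otherwise, equivalence is undecidable and no computable function of $m$ bounds $\mathrm{sep}(M,M')$. This holds even if all predicates have arity at most 1, all preconditions have at most three literals, and $M,M'$ differ in only one action.*

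## 3 Short Refutations in Tame Profiles

The *scope* of a ground action consists of the fluents whose arguments are all among its objects. An action reads and changes only its scope. A *step* of $M$ is a ground action together with the values of its scope before and after, as $M$ prescribes. Renaming the objects of a step injectively gives another step.

The *cell* of a set $S$ of objects consists of the fluents whose set of arguments is exactly $S$. The cell of $\emptyset$ is the *control*. A step *touches* the cells in its scope. A sequence of steps is *coherent* on a cell if each step touching it starts from the value left by the previous such step.

A *run* is a sequence of steps that is coherent on every cell. Since initial states are arbitrary, every run yields a trace that $M$ admits, and every such trace comes from a run.

Put $N=2^m$. Every cell and every scope has at most $N$ values.

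### 3.1 Following a Few Hidden Fluents

**Lemma 3.1** *Let $Y$ be a set of hidden fluents over a set $X$ of at most $r$ objects. Suppose that a run of $M$ refutes $M'$ even if $M'$ may reset all hidden fluents outside $Y$ arbitrarily before each step. Then $\mathrm{sep}(M,M')\le N\cdot2^{2^{|Y|}}$.*

PROOF In each step, replace every object outside $X$ by a new object used nowhere else. The result is a run, since cells over $X$ see the same steps as before and other cells are touched at most once.

Let $B_i$ be the set of values of $Y$ that the relaxed $M'$ can have after reproducing the first $i$ steps. It depends only on $B_{i-1}$ and step $i$, and the renaming does not affect it. The last $B_i$ is empty. If two times agree on $B_i$ and on $M$'s values of the fluents over $X$, delete the steps between them. This leaves a run whose last set is still empty. When no such times remain, the bound holds. ∎

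For (T1), take $X=\emptyset$ and let $Y$ contain all hidden fluents.

For (T2), the hidden fluents of an object matter only to the steps on that object. If $M'$ fails on a step without objects, take $X=Y=\emptyset$. Otherwise there is an object $c$ for which no initial hidden values explain all the steps on $c$. Take $X=\{c\}$, and let $Y$ be its hidden fluents.

In both cases $|Y|\le m$, as required.

### 3.2 Binary Actions and One Static Predicate

In (T3) a refutation can depend on many objects, as the plugs show. We rebuild it on a graph with few branch points, and then shorten the paths between them.

**Proposition 3.2** *Part 1 of Theorem 2.5 holds for (T3).*

PROOF Let $H$ be the hidden predicate, and let $\rho$ be a run of $M$ that refutes $M'$. The *constraint* of a step is the set of values of the $H$-fluents in its scope under which $M'$ reproduces the step's observed part. Since $H$ is static, a run refutes $M'$ exactly when its constraints have no common solution. We may assume that each constraint alone has a solution, as otherwise one step suffices.

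**Two paths.** Write $v_c$ for $H(c,\dots,c)$. Every other hidden fluent lies in the cell of one pair. Quantify those fluents away. The steps on a pair $\{c,d\}$ then give a conjunction of two-literal clauses on $v_c,v_d$, and the steps on a single object give unit clauses.

This 2-CNF is unsatisfiable. So for some object $x$, its implication graph has simple paths from $v_x$ to $\neg v_x$ and from $\neg v_x$ to $v_x$ (Aspvall *et al.* 1979). Follow each path until a variable first repeats. It repeats with the opposite sign.

We obtain two simple paths of objects $P_1,P_2$, both starting at $x$. Each has a *closing clause*, which is either a unit clause on its last object or a clause joining that object to an earlier one. The clauses along $P_1$ and its closing clause refute $v_x$. Those of $P_2$ refute $\neg v_x$.

**Drafts.** Form a digraph on control values, with an arc for each step of $\rho$. A step is a *bridge* if its arc joins different strongly connected components. There are fewer than $N$ bridges. Give the $j$-th bridge *level* $2j-1$. Give any other step level $2j$, where $j$ bridges precede it. Renamed copies inherit levels.

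A *draft* is a sequence of renamed copies of steps of $\rho$ such that:

- it is coherent on every cell except perhaps the control;
- its levels never decrease, and no odd level occurs twice.

In a draft, the control value left by one step can reach the value needed by the next along fewer than $N$ arcs. Insert the corresponding steps, each on new objects. This turns a draft of length $t$ into a run of length at most $Nt$, and only adds constraints. So it suffices to find a short draft with unsatisfiable constraints.

**A sparse graph.** The *anchors* are $x$ and the objects of bridges and closing clauses. There are at most $2N+3$ of them. The vertices and edges common to $P_1$ and $P_2$ form disjoint paths. *Select* those common paths that contain an anchor.

Build a graph $G$ from disjoint copies of $P_1$ and $P_2$ by identifying the two copies of each selected path. Add the remaining anchors, and add each pair that carries a bridge or a closing clause as an edge, if it is not already present.

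Each vertex of $G$ lies over an object of $\rho$, and exactly one vertex lies over each anchor. Distinct edges over the same pair are disjoint. Indeed, they are copies of a common edge, and if one end were identified, the whole edge would be.

Call the anchors and the ends of selected paths *special*. There are $O(N)$ special vertices, and every component of $G$ contains one. Each has at most four non-special neighbors. Every non-special vertex has degree two.

**Copying the run onto $G$.** For each pair under an edge of $G$, consider the steps of $\rho$ on that pair. Mark the bridges, and mark at most $N$ steps whose constraints imply all constraints on that pair. Discard the steps before the first mark and after the last. Between consecutive marks, repeatedly discard a block of steps that returns the pair's cell to an earlier value. At most $2N^2$ steps are *kept*, and they are coherent on that cell.

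Now process the steps of $\rho$ in order.

1. If the step is kept, write a copy on each edge over its pair.
2. For every vertex over one of the step's objects that has not just received a copy, write a copy on that vertex. Use a new object for the other argument, if there is one.

Each vertex sees exactly the history of the object under it. Each edge sees the kept steps of its pair. Cells involving a new object are touched once, and each bridge is copied at most once. So this is a draft.

Call a step of the draft *principal* if it lies on an edge of $G$, or is the copy of one of the at most two steps chosen to supply closing unit clauses. The principal constraints imply the clauses of both paths and their closing clauses, with $v_x$ shared. Hence they are unsatisfiable. Every other step touches exactly one vertex of $G$.

**Shortening paths.** Let $u_0,\dots,u_n$ be a path of non-special vertices, and put $e_i=\{u_i,u_{i+1}\}$. For $1\le i<n$, the *record* of $i$ has two parts:

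- (a) the subsequence of steps on $e_0$ and $e_i$, with their levels, where the ends of the two edges are replaced, in order, by four fixed symbols;
- (b) the relation between $v_{u_0}$ and $v_{u_i}$ defined by the constraints on $e_0,\dots,e_{i-1}$, with all other fluents existentially quantified.

Part (a) has at most $4N^2$ entries, each with $2^{O(m)}$ possibilities. So there are at most $L=2^{2^{O(m)}}$ records.

Suppose $i<j$ have the same record. Form two lists of steps. The first contains those touching any of $u_1,\dots,u_i$, with $u_{i+1}$ renamed to $u_{j+1}$. The second contains those touching any vertex of $G$ other than $u_1,\dots,u_j$, with $u_j$ renamed to $u_i$.

By (a), both lists contain the same subsequence of steps on $e_0$ and on the new edge $\{u_i,u_{j+1}\}$. Merge the lists along this subsequence, interleaving each gap by level and preserving each list's order. For every cell except the control, all steps touching it lie in one list, and are coherent there. The first list contains no bridge. So the merge is a draft.

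By (b), its principal constraints are still unsatisfiable. The graph has lost $u_{i+1},\dots,u_j$, and the remaining degrees are unchanged.

Repeat while possible. Then $G$ has $O(NL)$ vertices and edges, and the draft has $O(N^3L)$ principal steps. Finally, at each vertex, discard the non-principal steps that do not lie between two of its principal steps. In each gap, discard blocks that return the vertex's cell to an earlier value, leaving fewer than $N$ steps. The draft now has length $O(N^4L)=2^{2^{O(m)}}$. ∎

## 4 Undecidability Via Tiling

The main obstacle to a lower bound is that the initial state is arbitrary. We cannot assume that there is only one tape head or register object, and any object may begin in the middle of a computation. We therefore use a construction in which each such object introduces a free variable that cannot be cancelled.

### 4.1 A Polynomial That Detects Tori

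A *tiling system* is a finite set of colors with a set of allowed $2\times2$ blocks. A *periodic tiling* is a coloring of $\mathbb Z^2$ that has a horizontal and a vertical period and uses only allowed blocks. It is undecidable whether a given tiling system has a periodic tiling (Gurevich and Koryakov 1972).

By pairing colors with residues, we may assume that each color has a *position* in $\mathbb Z_3^2$. The corners $sw,se,nw,ne$ of every allowed block have positions $q$, $q+(1,0)$, $q+(0,1)$ and $q+(1,1)$, for some $q$.

We define circuits over GF(2) with typed nodes. The types are the colors, types *Diag*$_B$ and *Anti*$_B$ for each allowed block $B$, and *Face*, *Sum*$_0$, *Sum*$_1$, *Spare* and *Out*. A node whose type is a color has four *ports*, SW, SE, NW and NE. Every other node has one port. The *gate rules* are as follows.

| First input | Operation | Second input | Output |
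|---|---|---|---|
| color $sw(B)$, port SW | $+$ | color $ne(B)$, port NE | *Diag*$_B$ |
| color $se(B)$, port SE | $+$ | color $nw(B)$, port NW | *Anti*$_B$ |
| *Diag*$_B$ | $\cdot$ | *Anti*$_B$ | *Face* |
| *Diag*$_B$ | $\cdot$ | *Anti*$_B$ | *Sum*$_0$ |
| *Sum*$_i$, for $i=0,1$ | $+$ | *Face* | *Sum*$_{1-i}$ |
| *Sum*$_1$ | $+$ | *Spare* | *Out* |

The last rule is the *final* rule. The three types in each rule are distinct.

A *network* is a finite acyclic circuit in which no port is read twice. Each node is either a gate following a rule or a *leaf* carrying its own variable. Leaves may have any type. A *zero node* is a node of type *Sum*$_1$ that computes the constant 0.

**Lemma 4.1** *Some network has a zero node if and only if the tiling system has a periodic tiling.*

PROOF Take four color leaves $a,b,c,e$ at the corners $sw,se,nw,ne$ of a block. The rules compute
$$(a+e)(b+c)=ab+ac+be+ce .$$
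We call this product a *face*. Its four monomials are its bottom, left, right and top edges.

Suppose there is a periodic tiling. Choose a common period $n$ divisible by 6. Take one leaf for each point of $\mathbb Z_n^2$ and one face for each unit square. Every port of these leaves is read once. Give the first face type *Sum*$_0$, and add the others to it one at a time. Since $n^2$ is even, the total has type *Sum*$_1$. Every edge lies in two faces, so the total is 0.

Conversely, expand a zero node. It is a nonempty sum of terms. Each term is a leaf, or a product of two factors, and each factor is a leaf or a sum of two color leaves. The variables within a product are distinct, so the expansion is multilinear. Hence every monomial must cancel.

A leaf whose type is not a color has one port, so it occurs in only one term, where its monomials cannot cancel. Thus every term is a face.

The positions of the two variables in an edge determine whether the edge is horizontal or vertical, and which end is which. Because no port is read twice, a horizontal edge is the bottom of at most one face and the top of at most one face. It cancels, so it is the bottom of a face exactly when it is the top of one. The same holds for vertical edges.

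So there are permutations $U$ and $R$ of the faces, taking each face to its upper and right neighbor. Both $UR(f)$ and $RU(f)$ have the $ne$ corner of $f$ as their $sw$ corner. That port is read only once, so $UR=RU$.

Fix a face $f$. Color $(i,j)$ by the $sw$ corner of $R^iU^j(f)$. The block at $(i,j)$ is the block of that face, so it is allowed. Since $U$ and $R$ have finite order, this tiling is periodic. ∎

### 4.2 Building Networks with Actions

We now construct a model $M$. Objects serve as nodes, and a hidden unary predicate $H$ holds their values. The observed predicates include a unary predicate for each type, a flag *Used*$_\pi(x)$ for each port $\pi$, a flag *Full*$(x)$, and nullary predicates *Alarm* and *Done*.

We use the following abbreviations.

- An action *requires* a literal if it causes *Alarm* when the literal is false. To require a type is to require its predicate and the negations of all other type predicates. Every action requires ¬*Done*.
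- To *read* $x$ at port $\pi$ is to require the prescribed type, *Full*$(x)$ and ¬*Used*$_\pi(x)$, and to set *Used*$_\pi(x)$.
- To *write* $z$ is to require the prescribed type and ¬*Full*$(z)$, and to set *Full*$(z)$.
- To *test* an equation is to cause *Alarm* under each assignment that falsifies it.

Flags are set unconditionally, and *Alarm* is never reset.

There are five versions of $M$. In each, a gate rule $\gamma$ with operation $\circ$, inputs $x,y$ and output $z$ gets the following actions.

**I. Ternary actions; static $H$.**
1. On $(x,y,z)$: read $x$ and $y$, write $z$, and test $H(z)=H(x)\circ H(y)$.

**II. Binary actions; static $H$ and $J$.**
1. On $(x,z)$: read $x$, and test $J(z)=H(x)$.
2. On $(y,z)$: read $y$, write $z$, and test $H(z)=J(z)\circ H(y)$.

**III. Binary actions; changing $H$.**
1. On $(x,z)$: read $x$, and assign $H(z):=H(x)$.
2. On $(y,z)$: read $y$, write $z$, and assign $H(z):=H(z)\circ H(y)$.

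**IV. Unary actions; static $H$ and a hidden nullary $V$.**
1. On $x$: read $x$, and assign $V:=H(x)$.
2. On $y$: read $y$, and assign $V:=V\circ H(y)$.
3. On $z$: write $z$, and test $H(z)=V$.

**V. Unary actions; static $H$ and four hidden nullary $V_{ab}$, for $a,b\in\{0,1\}$.**
1. On $x$: read $x$, and assign to each $V_{ab}$ the truth value of $H(x)\ne a$.
2. On $y$: read $y$, and set each $V_{ab}$ for which $H(y)\ne b$.
3. On $z$: write $z$, and set each $V_{ab}$ for which $H(z)=a\circ b$.
4. With no argument: cause *Alarm* if some $V_{ab}$ is false.

Together, the four actions of V test $H(z)=H(x)\circ H(y)$, using preconditions of at most one literal.

Further observed flags order the actions of a gate. In II and III, the first action requires the type of $z$, ¬*Full*$(z)$, and ¬*Half*$_\delta(z)$ for all rules $\delta$. It sets *Half*$_\gamma(z)$, which the second action requires.

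In IV and V, each action that is not first in its gate has a nullary program-counter flag. Every action requires its own flag, if it has one, and the negations of all the others. It clears its own flag and sets that of the gate's next action, if there is one.

Every version has one more action, *Show*$(z)$. It requires type *Out* and *Full*$(z)$, sets *Done*, and causes *Alarm* if $H(z)$.

The model $M'$ is $M$ with $H(y)$ replaced by 0 in the final rule. The two models differ in one action, and neither ever fires contradictory effects.

**Lemma 4.2** *In each version, $M$ admits every trace that $M'$ admits. The converse fails if and only if some network has a zero node.*

PROOF All observed fluents except *Alarm* are determined by $o_0$ and the actions, identically in both models. So we may assume that *Alarm* starts false, and only the time of the first alarm is in question. A violated requirement sets off the alarm in both models.

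It therefore suffices to consider action sequences that violate no requirement. For each, we ask whether it can be silent throughout, and whether its first alarm can come at its last action. In such a sequence *Show* can occur only last.

Each port is read at most once, and each object is written at most once. An object is read only when it is full, and is never written afterwards. So the full objects form a network, with the initially full objects as leaves.

The only complication is a gate whose opening actions are missing because the initial flags place it in progress. In IV and V, only the first gate of the sequence can be of this kind.

- In II, III and IV, suppose only the first action is missing. Regard the initial value of $J(z)$, $H(z)$ or $V$, respectively, as a new leaf of the proper type, feeding the first input.
- In IV with two actions missing, and in V with any missing, regard $z$ as a leaf. Suitable initial values of $V$ or the $V_{ab}$ make the test pass for any values of $H$. Other initial values, with $H(y)=0$ and $H(z)=1$, make it fail. Both statements hold in both models.

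Every other test compares a bit $H(z)$ or $J(z)$, which no earlier action outside that test has inspected, with earlier values. After any silent prefix, that bit can be chosen to pass or to fail the test. Actions other than tests and *Show* are silent.

Hence the models have the same possible outcomes before *Show*. In silent runs, the $H$-values of the full objects range over exactly the evaluations of the network, except that $M'$ ignores the second input of final gates.

Consider *Show*$(z)$. If $z$ is a leaf, both outcomes are possible in both models. Otherwise $H(z)=f+w$ in $M$ and $H(z)=f$ in $M'$. Here $f$ is computed by a node of type *Sum*$_1$, and $w$ is a *Spare* leaf that does not occur in $f$.

In $M$ both outcomes are possible. In $M'$ silence is possible, by setting all leaves to 0, and an alarm is possible unless $f$ is identically 0. This proves the inclusion, and shows that any difference yields a zero node.

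Conversely, take a zero node and the nodes that feed it, and attach a final gate with a new *Spare* leaf. Start with the leaves full and all other flags false. Perform the gates in topological order, and then *Show* the output. The trace whose first alarm comes at *Show* is admitted by $M$ and not by $M'$. ∎

PROOF OF THEOREM 2.5, PART 2 A profile that is not tame has a hidden predicate of positive arity. A changing predicate can play the role of a static one, and extra predicates can be left unused.

If $n_0\ge1$, use version IV. Otherwise $r\ge2$. If $r\ge3$, use I. If $r=2$, then $n_c\ge1$ or $n_s\ge2$, and we use III or II.

The models are computable from the tiling system and satisfy the stated restrictions. By Lemmas 4.1 and 4.2, they are equivalent exactly when there is no periodic tiling. So equivalence is undecidable. A computable bound $b(m)$ on $\mathrm{sep}$ would decide it, since we could compare the models on all traces of length at most $b(m)$ over $r\,b(m)$ objects. ∎

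## 5 Consequences for Learners

An *exact learner* for a profile is an algorithm that receives a signature and may ask whether the unknown model admits any given trace. It must halt with an equivalent model.

**Corollary 5.1** *A profile has an exact learner if and only if it is tame.*

PROOF In a tame profile, ask about all traces up to the bound of Theorem 2.5. Return any of the finitely many models that agree with the answers.

Conversely, given a learner and two models, simulate the learner on each. Equivalent models give the same answers, and hence the same output. Models with the same output are equivalent. So the learner decides equivalence. ∎

Shahaf and Amir state their running time in terms of action arity $r_a$, predicate arity $r_p$ and precondition length $k$. These parameters also have a sharp threshold.

**Corollary 5.2** *Consider all signatures and models within given bounds $r_a,r_p,k$, with any choice of hidden predicates. Then $\mathrm{sep}$ has a computable bound in $m$ if and only if $\min(r_a,r_p,k)=0$.*

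PROOF If one bound is 0, hidden fluents of positive arity cannot affect a trace, and Lemma 3.1 applies with $X=\emptyset$. Otherwise use version V. ∎

Our construction so far relies on conditional effects. In STRIPS, where we allow negative literals, all effects of an action share one precondition. There, the kind of data matters.

**Theorem 5.3** *Consider STRIPS models.*

1. *If an action is possible only when its precondition holds, then $\mathrm{sep}(M,M')\le2^{m+2}$ whenever it is defined, in every profile.*
2. *Suppose an action may also be attempted and fail visibly, leaving the state unchanged. Then equivalence is undecidable and $\mathrm{sep}$ has no computable bound. This holds even if all arities are at most 3 and all hidden predicates are static.*

PROOF (1) Given the actions, each fluent evolves independently, and each precondition literal concerns one fluent. So either $M'$ fails on a single step, or some hidden fluent has no initial value that meets all the preconditions. Lemma 3.1 applies with $|Y|\le1$.

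(2) Change the operation of the final rule to multiplication. The hidden static predicates are $H$, $J$, *Live* and *Live*$_\gamma$. We add observed predicates *Picked* and *Wired*$_\gamma$. Every action below also has precondition ¬*Alarm*, and all but *Show* have ¬*Done*. Write $\bar u=(x,y,z)$.

| Action | Precondition | Effects |
|---|---|---|
| *Arm*$_\gamma(\bar u)$ | ¬*Wired*$_\gamma(\bar u)$, ¬*Live*$_\gamma(\bar u)$ | *Alarm* |
| *Wire*$_\gamma(\bar u)$ | the literals required to read $x,y$ and write $z$ | their flags, *Wired*$_\gamma(\bar u)$ |
| *Test*$_{\gamma ab}(\bar u)$ | *Wired*$_\gamma(\bar u)$, *Live*$_\gamma(\bar u)$, $H(x)=a$, $H(y)=b$, $H(z)\ne a\circ b$ | *Alarm* |
| *Arm*$(z)$ | ¬*Picked*$(z)$, ¬*Live*$(z)$ | *Alarm* |
| *Pick*$(z)$ | type *Out*, *Full*$(z)$ | *Picked*$(z)$, *Done* |
| *Show*$(z)$ | *Done*, type *Out*, *Picked*$(z)$, *Live*$(z)$, and $\neg J(z)$ in $M$ or $\neg H(z)$ in $M'$ | *Alarm* |

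Every success changes an observed fluent, so failures are visible.

Suppose some network has a zero node. Attach a final gate to it, and start from the observed state used in Lemma 4.2. Arm and wire each gate, and attempt all four of its tests. Then arm, pick and show the output $z$. The model $M$ admits the trace in which every *Arm*, *Test* and *Show* fails. In $M'$, the failed *Arm*s force the *Live* fluents to be true, and the failed *Test*s force $H$ to evaluate the network. Then $H(z)=0$, so *Show* cannot fail.

Suppose instead that there is no zero node. Call an attempt *relevant* if the observed part of its precondition holds. The models agree on traces with no relevant *Show*. So take a trace that has one and is admitted by one of the models. We show that both admit it.

All *Arm* and *Test* attempts in this trace fail: there is no alarm before the first relevant *Show*, and *Done* holds from then on. Let $z_1$ be the object on which *Show* succeeds, if there is one. No relevant *Show*$(z_1)$ failed earlier, since hidden predicates are static.

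Make the *Live* fluents true exactly at $z_1$ and where a relevant *Arm* failed. A triple that is both live and wired was then wired during the trace. The successful *Wire* actions form a network, and any evaluation of it makes all *Test*s fail.

Likewise, a live picked object other than $z_1$ was picked during the trace. There is at most one such object, $z_0$, because *Pick* sets *Done*. It remains to make *Show* fail on $z_0$ and succeed on $z_1$, where these exist.

In $M$, set $J(z_0)=1$ and $J(z_1)=0$. In $M'$, each of these objects is a leaf or computes $f\cdot w$, where $w$ is a leaf used nowhere else and $f$ is not identically 0. So some evaluation has $H(z_0)=1$ and $H(z_1)=0$.

Thus the models are equivalent exactly when there is no zero node. The claim follows from Lemma 4.1, as before. ∎

## 6 Conclusions

We classified the profiles of SL₀ in which wrong models have refutations of computably bounded length. They are exactly the profiles in which an exact learner can stop. The boundary lies very close to full observability. In version I, the agent sees every fluent that ever changes and misses just one bit per object, yet two different models can agree on all traces up to a length that no computable function bounds.

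### 6.1 Criticism and Future Directions

**Exactness:** Our results concern worst-case models and exact elimination. They do not limit approximate learning or mistake bounds, and they do not contradict fast convergence on benchmark domains. The upper bounds say that a short refutation exists, not that random exploration finds it.

**Languages:** The languages SL-V and SL-H contain SL₀, so the lower bounds carry over. The upper bounds use the locality of SL₀, and we do not claim them for quantified variables or hidden object functions.

**Open Questions:** Is the second exponential needed in (T3)? Our profiles allow hidden nullary predicates to change. How does the boundary move if they too are known to be static?

## References

E. Amir and A. Chang. Learning partially observable deterministic action models. *Journal of Artificial Intelligence Research*, 33:349–402, 2008.

B. Aspvall, M. F. Plass, and R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 8(3):121–123, 1979.

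M. Blum, W. Evans, P. Gemmell, S. Kannan, and M. Naor. Checking the correctness of memories. *Algorithmica*, 12:225–244, 1994.

T. Bolander, N. Gierasimczuk, and A. Occhipinti Liberman. Learning to act and observe in partially observable domains. arXiv:2109.06076, 2021.

T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing*, 28(1):57–104, 1998.

J. Gösgens, N. Jansen, and H. Geffner. Learning lifted STRIPS models from action traces alone: A simple, general, and scalable solution. In *Proc. ICAPS*, 2025. arXiv:2411.14995.

J. Gösgens, N. Jansen, and H. Geffner. Learning lifted action models from traces with minimal information about actions and states. arXiv:2605.18627, 2026.

Yu. Sh. Gurevich and I. O. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal*, 13:319–321, 1972.

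F. C. Hennie. One-tape, off-line Turing machine computations. *Information and Control*, 8(6):553–578, 1965.

P. Jančar. Undecidability of bisimilarity for Petri nets and some related problems. *Theoretical Computer Science*, 148(2):281–301, 1995.

F. Neven, T. Schwentick, and V. Vianu. Finite state machines for strings over infinite alphabets. *ACM Transactions on Computational Logic*, 5(3):403–435, 2004.

D. Shahaf and E. Amir. Learning partially observable action schemas. In *Proc. AAAI*, 2006.
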